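# SQP WITHOUT SECOND ORDER CORRECTIONS AT REGULAR SOLUTIONS: A UNIVERSAL LINEAR RATE AND A SHARP THRESHOLD FOR NONMONOTONE LINE SEARCH

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the line search SQP method with the $\ell_1$ merit function when no second order correction is ever computed. We assume that the subproblems are feasible, the iterates are bounded, the penalty parameter exceeds the multipliers, and some limit point satisfies linear independence, second order sufficiency and strict complementarity. The Hessian approximations are bounded and uniformly positive definite, and they either satisfy a Dennis-Moré condition or come from Powell's damped BFGS formula. We prove that, with step halving, the iterates converge with R-factor at most $3/4$, independently of the problem and the penalty parameter. This covers the monotone Armijo search. If the search uses the Zhang-Hager average with weight $\eta\in[9/16,1)$, then the unit step is eventually always accepted and the convergence is R-superlinear (Q-superlinear under the Dennis-Moré condition). Examples show that both constants are best possible, that a maximum over a fixed number of past merit values cannot replace the average, and that strict complementarity cannot be dropped. The sharp constants are found for every fixed backtracking factor.

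## 1. Introduction

The problem to be solved is

$$
\text{(P)}\qquad \min f(x)\quad\text{s.t.}\quad g_j(x)=0\ \ (j=1,\dots,m'),\qquad g_j(x)\le 0\ \ (j=m'+1,\dots,m),
$$

where $f$ and the $g_j$ are smooth functions on $\mathbb R^n$.

The Sequential Quadratic Programming (SQP) method of Han [1] and Powell [2] obtains a direction from a quadratic program and then searches along it on the merit function

$$
\Phi(x)=f(x)+rV(g(x)),\qquad V(w)=\sum_{j\le m'}|w_j|+\sum_{j>m'}\max(0,w_j). \tag{1.1}
$$

Maratos [3] found that this search may reject the unit step arbitrarily close to a solution. The classical remedies are the watchdog technique [4] and second order corrections [5, 6]. Panier and Tits [8] combined corrections with the nonmonotone search of Ref.[7], so that corrections are needed in finitely many iterations only. He, Diao and Gao [9] reduced each correction to one linear system and carried the stepsize over from one iteration to the next. In both papers the proof that a unit step is ever reached depends on the correction.

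Two questions remain. How slow can the method be if the corrections are simply deleted? Does some ordinary nonmonotone search make them unnecessary altogether? Since the accepted step can be arbitrarily short when $r$ or the constraint curvature is large, one would expect the answers to depend on the problem. We show that they do not.

Suppose that rejected steps are halved and that the boundedness and regularity assumptions of Ref.[9] hold (A1–A6 below, which include strict complementarity). Let the matrices satisfy the Dennis-Moré condition of Refs.[9, 11], or let them be generated by the damped BFGS formula of Ref.[2]. Our results are as follows.

1. For the monotone search and for the nonmonotone searches of Refs.[7, 10],
$$\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le 3/4 .$$
2. For the averaged search of Zhang and Hager [10] with weight $9/16\le\eta<1$, the unit step is accepted at the first trial in all late iterations, and the convergence is R-superlinear. Under the Dennis-Moré condition it is Q-superlinear. The weight $0.85$ used in Ref.[10] lies in this range.
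3. Under the Dennis-Moré condition, the stepsize of the nonmonotone searches is eventually constant, and its value is $1$, $1/2$ or $1/4$. This applies to the algorithm of Ref.[9] with its corrections deleted.
4. The factor $3/4$ is attained on a convex problem in two variables, for every window length in the rule of Ref.[7] and for every $\eta<9/16$.

The first three statements hold for every run that satisfies the assumptions, with no exceptional starting points. They are asymptotic: we do not bound the length of the initial phase, which may depend on $r$.

The closest earlier results known to us are these. Byrd and Nocedal [12] proved R-linear convergence of reduced Hessian methods with the $\ell_1$ function, with a factor that depends on the problem. Powell [13] proved R-superlinear convergence for the damped BFGS formula, but assumed that unit steps are taken. Yabe and Yamashita [14] and Berahas, Bollapragada and Shi [15] avoid the Maratos effect by acceptance tests designed for that purpose; the test of Ref.[15] uses second derivatives. Yuan [16] gave an example of merely linear convergence for nonsmooth trust region methods. We know of no earlier problem-independent bound on the rate under the Maratos effect, and of no such threshold for the averaging weight.

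Section 2 states the algorithm, and Section 3 treats its global convergence. The main theorems are in Section 4. Section 5 contains the examples which show that they are sharp.

## 2. Algorithm

Put $L=\{1,\dots,m'\}$, $M=\{m'+1,\dots,m\}$ and $\mathcal L(x,\lambda)=f(x)+\lambda^Tg(x)$. Given $x_k$ and a symmetric positive definite matrix $H_k$, let $d_k$ solve

$$
\text{(QP)}\qquad
\begin{aligned}
\min\ \ &\nabla f(x_k)^Td+\tfrac12d^TH_kd\\
\text{s.t.}\ \ &g_j(x_k)+\nabla g_j(x_k)^Td=0\quad(j\in L),\\
&g_j(x_k)+\nabla g_j(x_k)^Td\le0\quad(j\in M).
\end{aligned}
$$

Its multiplier vector $\lambda^k$ satisfies $\lambda^k_j\ge0$ for $j\in M$ and

$$
\nabla f(x_k)+H_kd_k+\sum_j\lambda_j^k\nabla g_j(x_k)=0,\qquad \lambda_j^k\,[g_j(x_k)+\nabla g_j(x_k)^Td_k]=0. \tag{2.1}
$$

For $t\in[0,1]$ define

$$
\Psi_k(t)=f(x_k)+t\nabla f(x_k)^Td_k+\tfrac12t^2d_k^TH_kd_k+rV\big(g(x_k)+tg'(x_k)d_k\big),
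$$

$$
\delta_k(t)=\Psi_k(0)-\Psi_k(t),\qquad \Delta_k=rV(g(x_k))-\nabla f(x_k)^Td_k .
$$

Let $0<\mu_2\le\mu_1<1$. A trial step $t$ is accepted if

$$
\Phi(x_k+td_k)\le R_k-D_k(t). \tag{2.2}
$$

Here $D_k(t)=\mu_2\delta_k(t)$, which gives the ratio test of Ref.[9], or $D_k(t)=\frac12\mu_2t\Delta_k$, which gives the Armijo test with any constant below $1/2$. We call $t$ *good* at iteration $k$ if

$$
\Phi(x_k+td_k)\le R_k-\mu_1\delta_k(t). \tag{2.3}
$$

The reference value $R_k$ follows one of two rules.

**(R1)** $R_k=\max\{\Phi(x_{k-l}):0\le l\le\min(k,\nu)\}$, where $\nu\ge0$ is fixed. The choice $\nu=0$ is the monotone search.

**(R2)** $R_0=\Phi(x_0)$ and $R_{k+1}=\eta_kR_k+(1-\eta_k)\Phi(x_{k+1})$, where the $\eta_k\in[0,1)$ are prescribed and $\eta_k\to\eta\in(0,1)$.

The rule of Ref.[10] with weight $\eta$ is (R2) with $\eta_k=\eta Q_k/Q_{k+1}$, $Q_0=1$ and $Q_{k+1}=\eta Q_k+1$.

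**Algorithm B.**

*Parameters.* $r>0$, $\ 0<\mu_2\le\mu_1<1$, $\ 0<\beta\le\bar\beta<1$.

*Data.* $x_0\in\mathbb R^n$ and a symmetric positive definite $H_0$.

*Step 0.* Set $k=0$ and $\bar\alpha_0=1$.

*Step 1.* Compute $d_k$ and $\lambda^k$ from (QP). Stop if $d_k=0$. Otherwise set $t=\bar\alpha_k$.

*Step 2.* While (2.2) fails, replace $t$ by a number in $[\beta t,\bar\beta t]$.

*Step 3.* Set $\alpha_k=t$ and $x_{k+1}=x_k+\alpha_kd_k$.

*Step 4.* Set $\bar\alpha_{k+1}=1$. If $\beta=\bar\beta$, one may instead set $\bar\alpha_{k+1}=\min(1,\alpha_k/\beta)$ when $\alpha_k$ is good, and $\bar\alpha_{k+1}=\alpha_k$ when it is not.

*Step 5.* Form $R_{k+1}$ and a symmetric positive definite $H_{k+1}$. Increase $k$ by one and go to Step 1.

The case $\beta<\bar\beta$ covers safeguarded interpolation. We refer to $\beta=\bar\beta=1/2$ as *halving*. Algorithm A of Ref.[9] without its corrections is obtained by taking halving, the ratio test, (R1) with $\nu=3$, and the second option in Step 4.

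Every trial step equals $1$ or is at most $\bar\beta$, and it is a power of $\beta$ if $\beta=\bar\beta$. Moreover,

$$
\bar\alpha_{k+1}\ge\alpha_k,\qquad\text{and}\qquad \bar\alpha_{k+1}\ge\min(1,\alpha_k/\beta)\ \text{ if }\alpha_k\text{ is good}. \tag{2.4}
$$

The matrices in Step 5 are arbitrary for the moment, but two choices are of special interest. Let $s=x_{k+1}-x_k$ and $y=\nabla_x\mathcal L(x_{k+1},\lambda^k)-\nabla_x\mathcal L(x_k,\lambda^k)$. Put $\theta=1$ if $s^Ty\ge0.2\,s^TH_ks$, and $\theta=0.8\,s^TH_ks/(s^TH_ks-s^Ty)$ otherwise. The damped BFGS matrix [2] is

$$
\hat H_{k+1}=H_k-\frac{H_kss^TH_k}{s^TH_ks}+\frac{\bar y\bar y^T}{s^T\bar y},\qquad \bar y=\theta y+(1-\theta)H_ks .
$$

**(U1)** $H_{k+1}=\hat H_{k+1}$.

**(U2)** $H_0=I$. For a fixed $\kappa>1$, $H_{k+1}=\hat H_{k+1}$ if the eigenvalues of $\hat H_{k+1}$ lie in $[1/\kappa,\kappa]$, and $H_{k+1}=I$ otherwise.

Two assumptions are made throughout.

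**A1.** The functions $f$ and $g_j$ are twice continuously differentiable.

**A2.** Every subproblem (QP) met by the algorithm is feasible.

**Lemma 2.1.** *Let $d_k\ne0$, $r\ge\max_j|\lambda_j^k|$ and $R_k\ge\Phi(x_k)$. Then*

$$
\tfrac12\mu_2t\,d_k^TH_kd_k\le D_k(t)\le\mu_2\delta_k(t)\qquad(0\le t\le1).
$$

*Every good step satisfies (2.2), all small $t>0$ are good, and $\Phi(x_{k+1})\le R_{k+1}\le R_k$.*

*Proof.* By (2.1), $\Delta_k=d_k^TH_kd_k+rV(g(x_k))-(\lambda^k)^Tg(x_k)\ge d_k^TH_kd_k$. The function $\delta_k$ is concave, $\delta_k(0)=0$, and $\delta_k(1)=\Delta_k-\frac12d_k^TH_kd_k$. Hence

$$
\delta_k(t)\ge t\delta_k(1)\ge\tfrac12t\Delta_k\ge\tfrac12t\,d_k^TH_kd_k. \tag{2.5}
$$

This gives the bounds on $D_k$ and shows that (2.3) implies (2.2). By Taylor's formula,

$$
\Phi(x_k+td_k)\le\Phi(x_k)-\delta_k(t)+Ct^2\|d_k\|^2, \tag{2.6}
$$

where $C$ depends on $r$ and on the second derivatives along $[x_k,x_k+d_k]$. So small steps are good. The last assertion follows from $\Phi(x_{k+1})\le R_k$ under either rule. ∎

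By induction, Algorithm B is well defined as long as $r\ge\max_j|\lambda^k_j|$.

## 3. Global Convergence

We add three assumptions, all of which are made in Ref.[9].

**A3.** For some $\kappa$, the eigenvalues of all $H_k$ lie in $[1/\kappa,\kappa]$.

**A4.** $r>\sup_k\max_j|\lambda_j^k|$.

**A5.** The sequence $\{x_k\}$ is bounded.

Under (U2), A3 holds by construction. If the algorithm stops, then $x_k$ is a K-T point by (2.1). From now on we suppose that it does not stop, so that no $x_k$ is a K-T point.

**Lemma 3.1.** *Under A1–A5,* **(i)** *$\alpha_k\ge\alpha_{\min}$ for all $k$ and some $\alpha_{\min}>0$;* **(ii)** *$d_k\to0$.*

*Proof.* (i) The $d_k$ are bounded by (2.1), so $C$ in (2.6) can be taken independent of $k$. By (2.5), every $t\le t_0=\min\{1,(1-\mu_1)/(2\kappa C)\}$ is good. Thus either $\alpha_k\ge\beta t_0$ or $\alpha_k=\bar\alpha_k$. Since $\bar\alpha_0=1$ and $\bar\alpha_k\ge\alpha_{k-1}$, we may take $\alpha_{\min}=\beta t_0$.

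(ii) We now have $\Phi(x_{k+1})\le R_k-\gamma_0\|d_k\|^2$ for some $\gamma_0>0$, and $R_k$ decreases to a finite limit $R_\infty$. Under (R2), $R_{k+1}\le R_k-(1-\eta_k)\gamma_0\|d_k\|^2$, which proves the claim.

Under (R1) we use the argument of Ref.[7]. Let $R_k=\Phi(x_{l(k)})$ with $k-\nu\le l(k)\le k$. Suppose that $\Phi(x_{l(k)-j})\to R_\infty$, as is true for $j=0$. The inequality above gives $d_{l(k)-j-1}\to0$. Uniform continuity of $\Phi$ on bounded sets then gives $\Phi(x_{l(k)-j-1})\to R_\infty$. So $d_{l(k)-j}\to0$ for each fixed $j\ge1$. Every index $i$ has the form $l(i+\nu+1)-j$ with $1\le j\le\nu+1$, and hence $d_i\to0$. ∎

**Theorem 3.2.** *Under A1–A5, every limit point of $\{x_k\}$ is a K-T point of (P).*

*Proof.* Take a subsequence along which $x_k$ tends to the given point and $\lambda^k$ converges. Pass to the limit in (2.1) and in the constraints of (QP), using $d_k\to0$ and A3. ∎

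## 4. Linear and Superlinear Convergence

In this section A1–A5 are in force, together with the following assumption.

**A6.** The sequence $\{x_k\}$ has a limit point $x^*$, with multiplier vector $\lambda^*$, at which the active gradients are linearly independent and $\lambda_j^*>0$ for every active inequality. The matrix $W=\nabla^2_{xx}\mathcal L(x^*,\lambda^*)$ is positive definite on the subspace $T$ orthogonal to the active gradients.

**Lemma 4.1.** *We have $x_k\to x^*$ and $\lambda^k\to\lambda^*$. For large $k$, the constraints of (QP) active at $d_k$ are exactly those of (P) active at $x^*$.*

*Proof.* Under A6, $x^*$ is an isolated K-T point, and so it is an isolated limit point. Since $x_{k+1}-x_k\to0$, the whole sequence converges. As $d_k\to0$, a constraint inactive at $x^*$ is eventually inactive in (QP). Then (2.1) and linear independence give $\lambda^k\to\lambda^*$. The multipliers of the active inequalities are therefore eventually positive. ∎

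Let $c(x)$ be the vector of the constraints active at $x^*$. From now on $V$, $\lambda^k$ and $\lambda^*$ are restricted to these components. Let $N_k$ and $N_*$ have as columns the gradients of these constraints at $x_k$ and $x^*$, and let $P$ be the orthogonal projector onto $T$. Fix $\sigma$ so that $G=W+\sigma N_*N_*^T$ is positive definite. Put

$$
e_k=x_k-x^*,\qquad c_k=c(x_k),\qquad \ell(x)=\mathcal L(x,\lambda^*),\qquad E(x)=\Phi(x)-\Phi(x^*),\qquad E_k=E(x_k),
$$

$$
\Theta(w)=rV(w)-(\lambda^*)^Tw,\qquad \omega_k=\frac{\|P(H_k-W)d_k\|}{\|d_k\|}.
$$

Let $K(d)$ be the vector with components $\frac12d^T\nabla^2g_j(x^*)d$ for active $j$.

The function $\Theta$ is convex and positively homogeneous. By A4 and strict complementarity, $\Theta(w)>0$ for all $w\ne0$. Near $x^*$ we have

$$
E(x)=\ell(x)-\ell(x^*)+\Theta(c(x)). \tag{4.1}
$$

We write $a\asymp b$ if $a=O(b)$ and $b=O(a)$.

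**Lemma 4.2.** *As $k\to\infty$,*

$$
E_k\asymp\|e_k\|^2+\|c_k\|,\qquad \|d_k\|\asymp\|e_k\|,\qquad \|e_k+d_k\|\le\big(O(\omega_k)+o(1)\big)\|e_k\|. \tag{4.2}
$$

*Uniformly for $t\in[0,1]$,*

$$
c(x_k+td_k)=(1-t)c_k+t^2K(d_k)+o(E_k), \tag{4.3}
$$

$$
E(x_k+td_k)=\tfrac12(e_k+td_k)^TW(e_k+td_k)+\Theta\big((1-t)c_k+t^2K(d_k)\big)+o(E_k), \tag{4.4}
$$

$$
\delta_k(t)=t\Theta(c_k)-(t-\tfrac12t^2)\,e_k^TWd_k+o(E_k), \tag{4.5}
$$

$$
E(x_k+td_k)=(1-t)E_k+O(\|e_k\|^2),\qquad \delta_k(t)=tE_k+O(\|e_k\|^2). \tag{4.6}
$$

*Proof.* Since $N_*^Te_k=c_k+O(\|e_k\|^2)$, formula (4.1) gives

$$
E_k=\tfrac12e_k^TGe_k+\Theta(c_k)+o(\|e_k\|^2+\|c_k\|).
$$

This proves the first relation in (4.2). By Lemma 4.1,

$$
H_kd_k+N_k(\lambda^k-\lambda^*)=-\nabla\ell(x_k),\qquad N_k^Td_k=-c_k. \tag{4.7}
$$

The matrices of these systems have uniformly bounded inverses by A3 and A6. Hence $d_k$ and $\lambda^k-\lambda^*$ are $O(\|e_k\|)$. As $PN_k\to0$, it follows that

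$$
PW(e_k+d_k)=P(W-H_k)d_k+o(\|e_k\|),\qquad N_*^T(e_k+d_k)=O(\|e_k\|^2).
$$

The map $h\mapsto(PWh,N_*^Th)$ is injective by A6. So $\|e_k+d_k\|=O(\omega_k\|d_k\|)+o(\|e_k\|)$. Since $\omega_k$ is bounded, this gives the rest of (4.2).

Taylor's formula and (4.7) give (4.3), even with remainder $o(\|e_k\|^2)$. With (4.1) this yields (4.4) and the first part of (4.6). Finally, (4.7) gives

$$
\delta_k(t)=t\Theta(c_k)-t\nabla\ell(x_k)^Td_k-\tfrac12t^2d_k^TH_kd_k,\qquad d_k^TH_kd_k=-\nabla\ell(x_k)^Td_k+(\lambda^k-\lambda^*)^Tc_k .
$$

These identities imply (4.5) and the second part of (4.6). ∎

In particular, there is $C_0\ge1$ such that, for large $k$ and all $t\in[0,1]$,

$$
E_k>0,\qquad E(x_k+td_k)\le C_0E_k,\qquad \delta_k(t)\le C_0E_k. \tag{4.8}
$$

The Dennis-Moré condition of Refs.[9, 11] is $\omega_k\to0$. We need less. Let

$$
S=\{k:\ \|c_k\|>\|e_k\|^{3/2}\},
$$

and let $n_k$ be the number of elements of $S$ below $k$.

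**A7.** For some constant $C$, $\ \sum_{j<k}\omega_j^2\le Cn_k+o(k)$.

**Lemma 4.3.** *A7 holds in each of the following cases:*

**(i)** *$\omega_k\to0$;*

**(ii)** *the matrices are generated by (U1);*

**(iii)** *the matrices are generated by (U2) with $\kappa\ge\kappa_0$, where $\kappa_0$ depends only on (P) and $x^*$.*

*Proof.* Case (i) is clear. In the other cases we treat nearly tangential steps separately, as Powell [13] does, and use the function of Byrd and Nocedal [17],

$$
\psi(H)=\operatorname{tr}(G^{-1}H)-\ln\det(G^{-1}H)\ge n .
$$

Its sublevel sets are compact subsets of the positive definite matrices. Choose $\kappa_0$ so that every $H$ with $\psi(H)\le\psi(I)$ has its eigenvalues in $[1/\kappa_0,\kappa_0]$. A reset in (U2) then lowers $\psi$. So in both cases $\psi(H_{k+1})\le\psi(\hat H_{k+1})$.

Let $k\to\infty$ outside $S$. By (4.7) and (4.2), $N_*^Ts=o(\|s\|)$. Hence $y=Ws+o(\|s\|)=Gs+o(\|s\|)$. In particular $s^Ty>0$, so that $0.8\le\theta\le1$. Put

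$$
\tilde H=G^{-1/2}H_kG^{-1/2},\qquad \tilde s=\frac{G^{1/2}s}{\|G^{1/2}s\|},\qquad \tilde y=\frac{G^{-1/2}y}{\|G^{1/2}s\|}=\tilde s+o(1).
$$

The function $h(v)=\|v\|^2/\tilde s^Tv-\ln(\tilde s^Tv)$ is convex on the half space $\tilde s^Tv>0$. The trace and determinant formulas for the BFGS update give

$$
\psi(\hat H_{k+1})-\psi(H_k)=h\big(\theta\tilde y+(1-\theta)\tilde H\tilde s\big)-h(\tilde H\tilde s)\le\theta\,[h(\tilde y)-h(\tilde H\tilde s)].
$$

Here $h(\tilde y)=1+o(1)$. By A3, $\zeta=\tilde s^T\tilde H\tilde s$ stays in a compact subset of $(0,\infty)$. So, for some $\gamma_1>0$,

$$
h(\tilde H\tilde s)-1=(\zeta-1-\ln\zeta)+\|\tilde H\tilde s-\zeta\tilde s\|^2/\zeta\ \ge\ \gamma_1\|\tilde H\tilde s-\tilde s\|^2 .
$$

Since $PG=PW$, we have $\omega_k=O(\|\tilde H\tilde s-\tilde s\|)$. Thus there is $\gamma_2>0$ with

$$
\psi(H_{k+1})-\psi(H_k)+\gamma_2\omega_k^2\le o(1)\qquad(k\notin S).
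$$

For $k\in S$ the left side is bounded, by A3. Summation gives A7. ∎

We next define the constants of the main theorems. For $0<t<1$ put

$$
p(t)=\frac t{1-t},\qquad \chi(t)=\frac{t^2}{1-t}.
$$

Both functions are increasing. Let

$$
\alpha_\beta=\tfrac12\Big(1+\beta-\sqrt{(1-\beta)(1+3\beta)}\Big)
$$

be the smaller root of $a^2-(1+\beta)a+\beta^2=0$. It lies in $(0,\beta^2)$, and the other root exceeds $1$. Clearing denominators shows that

$$
\chi(a/\beta)>p(a)\iff a>\alpha_\beta\qquad(0<a<\beta). \tag{4.9}
$$

If $\beta=\bar\beta$, let $\alpha^*$ be the smallest power of $\beta$ that exceeds $\alpha_\beta$. If $\beta<\bar\beta$, let $\alpha^*=\alpha_\beta$. For halving, $\alpha_\beta=(3-\sqrt5)/4$ and $\alpha^*=1/4$.

The idea of the proof is as follows. A damped step multiplies the old constraint value by $1-\alpha$, but it multiplies the squared error by about $(1-\alpha)^2$. So the constraint value comes to dominate the merit function, and the unit step is accepted, unless the curvature terms cancel it exactly. This cancellation forces $c_k$ to point opposite to $K(d_k)$. In that position all short steps are good, and backtracking cannot go far. We make this precise by rescaling.

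Let $k_i\to\infty$ be indices such that $\omega_{k_i+j}\to0$ as $i\to\infty$, for each fixed $j\ge0$. Put $\varepsilon_i=E_{k_i}$. By (4.2) and a diagonal argument, we can pass to a subsequence along which, for every $j\ge0$,

$$
\frac{e_{k_i}}{\sqrt{\varepsilon_i}}\to z,\qquad \frac{c_{k_i}}{\varepsilon_i}\to w_0,\qquad \alpha_{k_i+j}\to a_j,\qquad \bar\alpha_{k_i+j}\to\bar a_j,\qquad \frac{R_{k_i+j}-\Phi(x^*)}{\varepsilon_i}\to\rho_j\in[0,\infty].
$$

We call these data a *limit run*. Each $a_j$ equals $1$ or lies in $[\alpha_{\min},\bar\beta]$. Since $N_*^Te_{k_i}=O(\varepsilon_i)$, we have $z\in T$. Put $K=K(z)$ and $b=\frac12z^TWz$, so that $b>0$ unless $z=0$. Define

$$
\pi_0=1,\qquad \pi_{j+1}=(1-a_j)\pi_j,\qquad w_{j+1}=(1-a_j)w_j+a_j^2\pi_j^2K,\qquad F_j=\pi_j^2b+\Theta(w_j). \tag{4.10}
$$

By (4.8), $E_{k_i+j}=O(\varepsilon_i)$ for fixed $j$. So Lemma 4.2 and induction on $j$ give, with $k=k_i+j$,

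$$
e_k/\sqrt{\varepsilon_i}\to\pi_jz,\qquad d_k/\sqrt{\varepsilon_i}\to-\pi_jz,\qquad c_k/\varepsilon_i\to w_j,\qquad E_k/\varepsilon_i\to F_j .
$$

Thus $F_0=1$ and $\rho_j\ge F_j$. By (4.4) and (4.5), the scaled margin in (2.3),

$$
\big[R_k-\mu_1\delta_k(t)-\Phi(x_k+td_k)\big]/\varepsilon_i,
$$

tends uniformly on $[0,1]$ to

$$
Z_j(t)=\rho_j-F_j+(1-\mu_1)\big[t\Theta(w_j)+(2t-t^2)\pi_j^2b\big]-X_j(t),
$$

where

$$
X_j(t)=\Theta\big((1-t)w_j+t^2\pi_j^2K\big)-(1-t)\Theta(w_j).
$$

If $\rho_j=\infty$, the margin tends uniformly to $Z_j=+\infty$. Since $2t-t^2\ge t$ and $\Theta$ is subadditive,

$$
Z_j(t)\ge\rho_j-F_j+(1-\mu_1)tF_j-X_j(t),\qquad X_j(t)\le t^2\pi_j^2\Theta(K). \tag{4.11}
$$

Two properties of the line search pass to the limit.

**(a)** We have $\bar a_{j+1}\ge a_j$. If $Z_j(a_j)>0$, then $\bar a_{j+1}\ge\min(1,a_j/\beta)$.

**(b)** If $a_j<\bar a_j$, then $Z_j(t)\le0$ for some $t$ with $a_j\le t\le\min(1,a_j/\beta)$.

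Property (a) follows from (2.4). For (b), take a limit point of the last rejected trial steps at the iterations $k_i+j$; these steps are not good.

**Lemma 4.4.** *Consider a limit run. If $a_j=1$ for some $j$, then $F_{j+2}=0$. If $a_j<1$ for all $j$, put*

$$
\tau_j=\sum_{l\ge j}\frac{\pi_l-\pi_{l+1}}{\pi_j}\,p(a_l). \tag{4.12}
$$

*In this case the following statements hold.*

**(i)** *We have $K\ne0$, $b>0$, $w_j=-\tau_j\pi_j^2K$ and $F_j\asymp\pi_j^2$.*

**(ii)** *There is $\gamma>0$ such that $\chi(a_j/\beta)\ge\tau_j+\gamma$ whenever $j\ge1$, $a_j<\beta$ and $a_j<a_{j-1}/\beta$.*

**(iii)** *We have $a_j\ge\alpha^*$ for all large $j$.*

**(iv)** *If the rule (R2) is used, then $\eta<(1-\alpha^*)^2$.*

*Proof.* Let $a_j=1$. Then $\pi_{j+1}=0$, $X_{j+1}\equiv0$ and $\bar a_{j+1}=1$. If $F_{j+1}=0$, then $F_{j+2}=0$ by (4.10). If $F_{j+1}>0$, then $Z_{j+1}>0$ on $(0,1]$. By (b) we get $a_{j+1}=1$, and again $F_{j+2}=0$.

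Now let $\alpha_{\min}\le a_j\le\bar\beta$ for all $j$. Then $\pi_j>0$ and $\pi_j\to0$. So (4.12) is a convex combination of the numbers $p(a_l)$, $l\ge j$, and

$$
\tau_j=\chi(a_j)+(1-a_j)\tau_{j+1}. \tag{4.13}
$$

Also $F_j>0$: if $z\neq0$ then $F_j\ge\pi_j^2b$, and if $z=0$ then $F_j=\pi_j$. We shall use the following observation.

$(*)$ *It is impossible that $Z_j>0$ on $(0,1]$ for all large $j$.*

Indeed, (a) and (b) would then give $a_{j+1}=\bar a_{j+1}\ge\min(1,a_j/\beta)$ for all large $j$, and $a_j$ would reach $1$.

(i) By (4.10),

$$
\frac{w_{j+1}}{\pi_{j+1}}=\frac{w_j}{\pi_j}+p(a_j)(\pi_j-\pi_{j+1})K .
$$

Hence $w_j/\pi_j$ has a limit $w_\infty$, and $w_j=\pi_jw_\infty-\tau_j\pi_j^2K$. By (4.11),

$$
Z_j(t)\ge t\,\big[(1-\mu_1)F_j-\pi_j^2\Theta(K)\big].
$$

If $K=0$, the bracket is positive. If $w_\infty\ne0$, then $F_j/\pi_j^2\ge\Theta(w_j)/\pi_j^2\to\infty$, and the bracket is positive for large $j$. Both cases contradict $(*)$. So $w_\infty=0$ and $K\ne0$. In particular $z\ne0$ and $b>0$, and $F_j=\pi_j^2\,(b+\tau_j\Theta(-K))\asymp\pi_j^2$.

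(ii) By (i),

$$
X_j(t)=\pi_j^2\Big[\Theta\big((t^2-(1-t)\tau_j)K\big)-(1-t)\tau_j\Theta(-K)\Big]\le\pi_j^2\,\Theta(K)\max\{0,\ t^2-(1-t)\tau_j\}.
$$

Put $\gamma=(1-\mu_1)\alpha_{\min}b/\Theta(K)$. For $t\in[\alpha_{\min},1]$, (4.11) now shows that

$$
Z_j(t)\le0\ \Longrightarrow\ t^2-(1-t)\tau_j\ge\gamma. \tag{4.14}
$$

By (4.13), $a_j^2\le(1-a_j)\tau_j$. Hence $Z_j(a_j)>0$, and (a) gives $\bar a_{j+1}\ge\min(1,a_j/\beta)$ for every $j$. For an index $j$ as in (ii) we therefore have $a_j<\bar a_j$. By (b) and (4.14), there is $t\le a_j/\beta<1$ with $\chi(t)\ge\tau_j+\gamma$. As $\chi$ is increasing, (ii) follows.

(iii) Let $a=\liminf a_j$. We claim that $a>\alpha_\beta$. This is clear if $a\ge\beta$. If $a<\beta$, take a subsequence along which $a_j\to a$. Its late terms satisfy the conditions of (ii), and $\liminf\tau_j\ge p(a)$ by (4.12). So $\chi(a/\beta)\ge p(a)+\gamma$, and the claim follows from (4.9).

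Thus $a_j>\alpha_\beta$ for large $j$. If $\beta=\bar\beta$, each $a_j$ is a power of $\beta$. In either case $a_j\ge\alpha^*$ for large $j$.

(iv) Under (R2) we have $\rho_{j+1}=\eta\rho_j+(1-\eta)F_{j+1}$. Suppose that $\eta\ge(1-\alpha^*)^2$. By (iii), $\pi_{j+1}^2\le\eta\pi_j^2$ for large $j$, and so

$$
\frac{\rho_{j+1}}{\pi_{j+1}^2}\ge\frac{\rho_j}{\pi_j^2}+(1-\eta)b .
$$

Hence $\rho_j/\pi_j^2\to\infty$. Since $F_j=O(\pi_j^2)$, (4.11) contradicts $(*)$. ∎

To treat both main theorems together, put $q^*=0$ if (R2) is used with $\eta\ge(1-\alpha^*)^2$, and put $q^*=(1-\alpha^*)^2$ otherwise.

**Lemma 4.5.** **(i)** *For each $q\in(q^*,1)$ there is an integer $J$ with the following property. If $k\ge J$ and $\omega_k,\dots,\omega_{k+J-1}\le1/J$, then $E_{k+j}\le q^jE_k$ for some $j\in\{1,\dots,J\}$.*

**(ii)** *There is an integer $J_0$ such that $E_{k+J_0}/E_k\to0$ as $k\to\infty$ in $S$.*

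*Proof.* (i) Otherwise, for every $i$ there is $k_i\ge i$ such that $\omega_{k_i+j}\le1/i$ for $0\le j<i$ and $E_{k_i+j}>q^jE_{k_i}$ for $1\le j\le i$. These indices yield a limit run with $F_j\ge q^j$ for all $j$. By Lemma 4.4, $a_j<1$ for all $j$. If $q^*=0$, this contradicts part (iv) of that lemma. If $q^*>0$, parts (i) and (iii) give $F_j=O((q^*)^j)$, which is again a contradiction.

(ii) Choose $J_0$ with $\beta^{J_0-1}\le\alpha_{\min}$. For $k\in S$ and $k\le l\le k+J_0$, (4.2) gives $\|e_l\|^2=O(\|e_k\|^2)=o(E_k)$.

Suppose that $E_{k+J_0}\ge\varepsilon E_k$ for some $\varepsilon>0$ and infinitely many $k\in S$. For these $k$, (4.8) gives $E_l\ge\varepsilon C_0^{-J_0}E_k$, so that $\|e_l\|^2=o(E_l)$. By (4.6), once $k$ is large, every $t\in[\alpha_{\min},1]$ is good at each of these iterations $l$. By (2.4), $\alpha_{k+J_0-1}=1$. Then (4.6) gives $E_{k+J_0}=O(\|e_{k+J_0-1}\|^2)=o(E_k)$, a contradiction. ∎

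**Lemma 4.6.** *Under A7, $\ \limsup_{k\to\infty}E_k^{1/k}\le q^*$.*

*Proof.* Fix $q\in(q^*,1)$, and take $J$ and $J_0$ from Lemma 4.5. Increasing $J$ preserves its property, so we may suppose that (4.8) holds for $k\ge J$. Call an index $l$ *exceptional* if $l\in S$ or $\omega_l>1/J$. By A7, there is $C_1$ such that the number of exceptional indices below $k$ is at most

$$
n_k+J^2\sum_{l<k}\omega_l^2\le C_1n_k+o(k).
$$

Divide the indices $J,J+1,\dots$ into consecutive blocks. The block that starts at $l$ is chosen as follows.

- *Type 1.* If $l\in S$, it has length $J_0$.
- *Type 2.* If none of $l,\dots,l+J-1$ is exceptional, its length is the number $j$ given by Lemma 4.5(i).
- *Type 3.* In all other cases it has length one.

Give a block with start $l$ and length $j$ the weight $\ln\big(E_{l+j}/(q^jE_l)\big)$. If $k$ is the start of a block, the weights of the preceding blocks add up to $\ln\big(E_k/(q^{k-J}E_J)\big)$. We bound this sum.

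Blocks of type 2 have weight at most zero. A block of type 3 has weight at most $\ln(C_0/q)$. One of the $J$ indices beginning with its start is exceptional, so at most $JC_1n_k+o(k)$ such blocks precede $k$.

Every element of $S$ in $[J,k)$ lies in a block of type 1. Hence at least $(n_k-J)/J_0$ blocks of type 1 precede $k$. By Lemma 4.5(ii), all but finitely many blocks of type 1 have weight at most $-J_0JC_1\ln(C_0/q)$.

The terms in $n_k$ cancel, and we obtain $\ln E_k\le k\ln q+o(k)$ at the starts of blocks. The blocks have bounded length, so (4.8) extends this bound to all $k$. Finally let $q$ decrease to $q^*$. ∎

**Theorem 4.7.** *Under A1–A7, for either rule (R1) or (R2),*

$$
\limsup_{k\to\infty}\,[\Phi(x_k)-\Phi(x^*)]^{1/k}\le(1-\alpha^*)^2,\qquad \limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le1-\alpha^* .
$$

*For halving these bounds are $9/16$ and $3/4$.*

*Proof.* Combine Lemma 4.6 with $\|e_k\|^2=O(E_k)$. ∎

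**Theorem 4.8.** *Assume A1–A7, and let (R2) be used with $\eta\ge(1-\alpha^*)^2$; for halving this means $\eta\ge9/16$. Then $\bar\alpha_k=\alpha_k=1$ for all large $k$, and $\|x_k-x^*\|^{1/k}\to0$. If $\omega_k\to0$, the convergence is Q-superlinear.*

*Proof.* Lemma 4.6 gives $E_k^{1/k}\to0$, and hence $\|e_k\|^{1/k}\to0$. For large $k$ we have $R_k-\Phi(x^*)\ge E_k>0$ and

$$
R_{k+1}-\Phi(x^*)\ge\tfrac12\eta\,[R_k-\Phi(x^*)].
$$

Therefore $E_k=o(R_k-\Phi(x^*))$. By (4.8), every $t\in(0,1]$ is good at all late iterations. By (2.4), the first trial step reaches $1$ and stays there. The last assertion follows from (4.2). ∎

By Lemma 4.3, Theorems 4.7 and 4.8 apply to the damped BFGS formula (U1) under A1–A6 alone. With (U2) and a large enough $\kappa$, they require no assumption on the matrices.

The last theorem describes what can happen with a short memory.

**Theorem 4.9.** *Assume A1–A6 and $\omega_k\to0$. Let halving be used, with (R1) and $\nu\ge1$ or with (R2). Then there is $\alpha\in\{1,\frac12,\frac14\}$ such that $\alpha_k=\alpha$ for all large $k$, and*

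$$
\lim_{k\to\infty}\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}=1-\alpha .
$$

*Proof.* We first show that one late unit step is followed only by unit steps; this is the mechanism of Refs.[4, 8]. Let $\alpha_k=1$ with $k$ large. Then $\bar\alpha_{k+1}=1$, and $\|e_{k+1}\|^2=o(E_k)$ by (4.2). Moreover,

$$
R_{k+1}-\Phi(x^*)\ge\max(E_{k+1},\gamma_3E_k),
$$

with $\gamma_3=1$ for (R1) and $\gamma_3=\eta/2$ for (R2). By (4.6),

$$
E(x_{k+1}+d_{k+1})+\mu_1\delta_{k+1}(1)=\mu_1E_{k+1}+o(E_k)\le R_{k+1}-\Phi(x^*).
$$

So $\alpha_{k+1}=1$.

It remains to consider the case in which $\alpha_k\le1/2$ for all large $k$. The $\alpha_k$ take finitely many values. So $\alpha=\liminf\alpha_k$ is attained infinitely often, and $\alpha_k\ge\alpha$ for large $k$. If $\alpha=1/2$, the sequence is eventually constant.

Let $\alpha\le1/4$, and form a limit run from any indices $k_i\to\infty$ with $\alpha_{k_i+1}=\alpha$. It has $a_1=\alpha\le a_j\le1/2$ for all $j$. Lemma 4.4(ii) gives $\chi(2\alpha)>\tau_1\ge p(\alpha)$. By (4.9), $\alpha=1/4$, and then $\tau_1<\chi(1/2)=1/2$.

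If $\{\alpha_k\}$ were not eventually constant, we could choose the $k_i$ so that also $\alpha_{k_i+2}=1/2$. Since $\tau_3\ge p(1/4)=1/3$, (4.13) would give

$$
\tau_2\ge\tfrac12+\tfrac12\cdot\tfrac13=\tfrac23,\qquad \tau_1\ge\tfrac1{12}+\tfrac34\cdot\tfrac23=\tfrac7{12},
$$

which contradicts $\tau_1<1/2$.

The limit of the quotients follows from $e_{k+1}=(1-\alpha)e_k+\alpha(e_k+d_k)$ and (4.2). ∎

## 5. Examples

In this section $\beta=\bar\beta$ and $x=(u,v)$. Either test in (2.2) and either option in Step 4 may be used. The first example is

$$
\min\ \tfrac14u^2+\tfrac12u^4+\tfrac14v+\tfrac12v^2\qquad\text{s.t.}\qquad g(u,v)=u^2-v\le0. \tag{5.1}
$$

The objective is strongly convex and the constraint is convex. The solution is $x^*=0$, with $\lambda^*=1/4$, $\ \ell=\frac12(u^2+v^2+u^4)$ and $W=I$.

**Theorem 5.1.** *Let $\alpha$ be a power of $\beta$ with $\alpha^*\le\alpha\le\beta$. Let (R1) be used with any $\nu$, or (R2) with $\eta<(1-\alpha)^2$. Let $H_k\equiv I$, or let $H_k$ be generated by (U1) from $H_0=I$. Then, for every large enough $r$, there are starting points arbitrarily close to $x^*$ from which Algorithm B, applied to (5.1), satisfies A1–A7 and has $\alpha_k=\alpha$ for all $k$. For these runs $\|x_k-x^*\|^{1/k}\to1-\alpha$.*

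*Proof.* We first construct a sequence with the fixed step $\alpha$, and then check that the line search produces it.

Put $\chi(1)=\infty$. By (4.9) we can choose an interval $\mathcal J=[p(\alpha)-\varepsilon,\,p(\alpha)+\varepsilon]$ inside $(\chi(\alpha),\chi(\alpha/\beta))$. Let $x_0=(u_0,(1+\tau_0)u_0^2)$, with $u_0>0$ small and $\tau_0\in\mathcal J$. Let $x_{k+1}=x_k+\alpha d_k$, where for the moment the constraint of (QP) is treated as an equality. Put $\tau_k=-g(x_k)/u_k^2$. The constants in the $O$-terms below do not depend on $k$, $u_0$, $\tau_0$ or $r$.

Suppose that

$$
\tau_k\in\mathcal J,\qquad 0<u_k\le u_0,\qquad \|H_k^{-1}-I\|\le\sqrt{u_0}. \tag{5.2}
$$

By (4.7), $d_k=O(u_k)$ and $\lambda^k=\frac14+O(u_k)>0$. So $d_k$ does solve (QP). The first row of (4.7) shows that the first component of $d_k$ is $-(1+O(\sqrt{u_0}))u_k$, and the last row shows that its second component is $O(u_k^2)$. As $g$ is quadratic,

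$$
g(x_k+td_k)=\big[t^2-(1-t)\tau_k+O(\sqrt{u_0})\big]u_k^2. \tag{5.3}
$$

Consequently

$$
\frac{u_{k+1}}{u_k}=1-\alpha+O(\sqrt{u_0}),\qquad \tau_{k+1}-p(\alpha)=\frac{\tau_k-p(\alpha)}{1-\alpha}+O(\sqrt{u_0}). \tag{5.4}
$$

Under (U1) we have $y=s+O(u_k\|s\|)$, so there is no damping. Put $Y=I-ys^T/s^Ty$, which equals $I-ss^T/\|s\|^2+O(u_k)$. The inverse BFGS formula gives

$$
H_{k+1}^{-1}-I=Y^T(H_k^{-1}-I)Y+\big(Y^TY+ss^T/s^Ty-I\big).
$$

Hence $\|H_{k+1}^{-1}-I\|\le\|H_k^{-1}-I\|+O(u_k)$. The $u_k$ decrease geometrically, so these increments add up to $O(u_0)$. By induction, for small $u_0$, (5.2) holds as long as $\tau_0,\dots,\tau_k\in\mathcal J$.

Fix such a small $u_0$, and put $\mathcal J_0=\mathcal J$. Suppose that $\mathcal J_k$ is a compact interval of values of $\tau_0$ on which $\tau_0,\dots,\tau_k\in\mathcal J$, and which $\tau_k$ maps onto $\mathcal J$. The function $\tau_{k+1}$ is continuous on $\mathcal J_k$. By (5.4) it takes values on both sides of $\mathcal J$. So it maps some compact subinterval $\mathcal J_{k+1}$ onto $\mathcal J$. Choose $\tau_0\in\bigcap_k\mathcal J_k$. Then (5.2) holds for all $k$.

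All these $x_k$ are feasible, and

$$
E_k=\big[\tfrac12+\tfrac14\tau_k+O(\sqrt{u_0})\big]u_k^2,\qquad \delta_k(\alpha)=\big[\alpha-\tfrac12\alpha^2+\tfrac14\alpha\tau_k+O(\sqrt{u_0})\big]u_k^2 .
$$

With (5.3) and (5.4) this gives

$$
E_k-E_{k+1}-\delta_k(\alpha)=\big[\tfrac14\alpha^2+O(\sqrt{u_0})\big]u_k^2>0 .
$$

So $\alpha$ is good at every iteration.

Choose $\vartheta\in(0,1-\alpha)$, with $\vartheta^2>\eta$ in the case of (R2). For small $u_0$ we have $u_{k+1}\ge\vartheta u_k$. Note that $\Phi(x^*)=0$. Under (R1), $R_k=O(\vartheta^{-2\nu}u_k^2)$. Under (R2),

$$
\frac{R_{k+1}}{u_{k+1}^2}\le\frac{\eta_k}{\vartheta^2}\,\frac{R_k}{u_k^2}+O(1).
$$

In both cases

$$
R_k\le C_Ru_k^2, \tag{5.5}
$$

where $C_R$ does not depend on $k$, $u_0$ or $r$.

By (5.3) and the choice of $\mathcal J$, there is $\gamma_4>0$ such that $g(x_k+td_k)\ge\gamma_4u_k^2$ for all $t\in[\alpha/\beta,1]$. Since $\ell\ge0$, these steps have $\Phi(x_k+td_k)\ge(r-\frac14)\gamma_4u_k^2$. They are all rejected if $r>1+C_R/\gamma_4$. The trial steps are powers of $\beta$ and the first one is at least $\alpha$. Hence the algorithm takes $\alpha_k=\alpha$ for every $k$.

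Assumptions A1–A6 clearly hold, and A7 follows from Lemma 4.3. The set $S$ is finite, so the arithmetic means of the $\omega_k$ tend to zero. The quotients $\|e_{k+1}\|/\|e_k\|$ are bounded away from zero, and by (4.2) they equal $1-\alpha+O(\omega_k)+o(1)$. Averaging their logarithms gives the last assertion. ∎

Taking $\alpha=\alpha^*$ shows that Theorems 4.7 and 4.8 are sharp for every fixed backtracking factor. It also shows that no window length $\nu$ gives the conclusion of Theorem 4.8. For halving, both values $1/2$ and $1/4$ in Theorem 4.9 occur. Table 1 lists some values of the constants, rounded to four decimals.

**Table 1.**

| $\beta$ | $\alpha_\beta$ | $\alpha^*$ | worst R-factor $1-\alpha^*$ | least weight $(1-\alpha^*)^2$ |
|---|---|---|---|---|
| 0.1 | 0.0092 | 0.0100 | 0.9900 | 0.9801 |
| 0.3 | 0.0734 | 0.0900 | 0.9100 | 0.8281 |
| 0.5 | 0.1910 | 0.2500 | 0.7500 | 0.5625 |
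| 0.7 | 0.3678 | 0.4900 | 0.5100 | 0.2601 |
| 0.9 | 0.6459 | 0.6561 | 0.3439 | 0.1183 |

The second example shows that there are no universal constants without strict complementarity. Let $\alpha<1$ be any power of $\beta$, and consider

$$
\min\ \tfrac12(u^2+v^2)+(1-\alpha)\big(u^2v-\tfrac12u^4\big)\qquad\text{s.t.}\qquad g(u,v)=u^2-v\le0. \tag{5.6}
$$

The solution is $x^*=0$, with $W=I$. All parts of A6 hold there, except that $\lambda^*=0$.

**Theorem 5.2.** *Let $H_k\equiv I$, and let (R1) be used with any $\nu$, or (R2) with $\eta<(1-\alpha)^2$. If $r$ is large enough and $x_0=(u_0,u_0^2)$ with $u_0>0$ small enough, then Algorithm B, applied to (5.6), has $\alpha_k=\alpha$ and $x_k=(u_k,u_k^2)$ for all $k$, where $u_k=(1-\alpha)^ku_0$.*

*Proof.* Suppose that $x_0,\dots,x_k$ have the stated form. Then $\nabla f(x_k)=(u_k,(2-\alpha)u_k^2)$. At $d=-\nabla f(x_k)$ the linearized constraint has the value $-\alpha u_k^2<0$. So $d_k=-\nabla f(x_k)$, $\lambda^k=0$, and

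$$
g(x_k+td_k)=t(t-\alpha)u_k^2 .
$$

The step $\alpha$ therefore stays on the parabola. For this step, the actual reduction and $\delta_k(\alpha)$ both equal $(\alpha-\frac12\alpha^2)u_k^2+O(u_k^4)$. So it is good when $u_0$ is small.

The bound (5.5) holds as before. Since $f\ge0$ near the origin, every $t\in[\alpha/\beta,1]$ has $\Phi(x_k+td_k)\ge r\alpha^2(1-\beta)\beta^{-2}u_k^2$. These steps are rejected when $r$ is large, and so $\alpha_k=\alpha$. ∎

Since $\alpha$ can be taken arbitrarily small in Theorem 5.2, the convergence factor can be arbitrarily close to $1$ without strict complementarity, for every window length and every weight $\eta<1$.

## References

[1] S.-P. Han, A globally convergent method for nonlinear programming, *J. Optim. Theory Appl.*, 22 (1977), 297–309.

[2] M.J.D. Powell, A fast algorithm for nonlinearly constrained optimization calculations, in *Numerical Analysis, Dundee 1977*, Lecture Notes in Math. 630, Springer, Berlin, 1978, 144–157.

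[3] N. Maratos, *Exact Penalty Function Algorithms for Finite Dimensional and Control Optimization Problems*, Ph.D. thesis, University of London, 1978.

[4] R.M. Chamberlain, M.J.D. Powell, C. Lemaréchal and H.C. Pedersen, The watchdog technique for forcing convergence in algorithms for constrained optimization, *Math. Prog. Study*, 16 (1982), 1–17.

[5] D.Q. Mayne and E. Polak, A superlinearly convergent algorithm for constrained optimization problems, *Math. Prog. Study*, 16 (1982), 45–61.

[6] M. Fukushima, A successive quadratic programming algorithm with global and superlinear convergence properties, *Math. Prog.*, 35 (1986), 253–264.

[7] L. Grippo, F. Lampariello and S. Lucidi, A nonmonotone line search technique for Newton's method, *SIAM J. Numer. Anal.*, 23 (1986), 707–716.

[8] E.R. Panier and A.L. Tits, Avoiding the Maratos effect by means of a nonmonotone line search, I. General constrained problems, *SIAM J. Numer. Anal.*, 28 (1991), 1183–1195.

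[9] G.P. He, B.Q. Diao and Z.Y. Gao, An SQP algorithm with nonmonotone line search for general nonlinear constrained optimization problem, *J. Comput. Math.*, 15 (1997), 179–192.

[10] H. Zhang and W.W. Hager, A nonmonotone line search technique and its application to unconstrained optimization, *SIAM J. Optim.*, 14 (2004), 1043–1056.

[11] P.T. Boggs, J.W. Tolle and P. Wang, On the local convergence of quasi-Newton methods for constrained optimization, *SIAM J. Control Optim.*, 20 (1982), 161–171.

[12] R.H. Byrd and J. Nocedal, An analysis of reduced Hessian methods for constrained optimization, *Math. Prog.*, 49 (1991), 285–323.

[13] M.J.D. Powell, The convergence of variable metric methods for nonlinearly constrained optimization calculations, in *Nonlinear Programming 3*, Academic Press, New York, 1978, 27–63.

[14] H. Yabe and H. Yamashita, On a nonmonotone SQP method for constrained optimization problems (in Japanese), *RIMS Kôkyûroku*, 944 (1996).

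[15] A.S. Berahas, R. Bollapragada and J. Shi, Modified line search sequential quadratic methods for equality-constrained optimization with unified global and local convergence guarantees, arXiv:2406.11144, 2024.

[16] Y. Yuan, An example of only linear convergence of trust region algorithms for non-smooth optimization, *IMA J. Numer. Anal.*, 4 (1984), 327–335.

[17] R.H. Byrd and J. Nocedal, A tool for the analysis of quasi-Newton methods with application to unconstrained minimization, *SIAM J. Numer. Anal.*, 26 (1989), 727–739.
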